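# The Mean Degree Sets the Best Rate of a Distributed Observer under Designed Switching, for Scalar Ramps and Nonresonant Sinusoids

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how fast an output-based distributed observer can converge when the switching of an undirected network is designed and links may only be weakened. The leader has one output, which is a ramp or a sum of sinusoids with rationally independent frequencies, possibly multiplied by one exponential. The best asymptotic rate over periodic schedules is found exactly, for every gain and every connected follower graph linked to the leader. Outside an explicit set of gains for which no schedule helps, this rate is set by the mean degree. Fixed weights are instead limited by the smallest eigenvalue of the grounded Laplacian. On a unit-weight path of $N$ followers, the damping supplied by the network rises from $O(N^{-2})$ to order one, which no schedule can achieve for the full-state observer. The result is applied to robust consensus tracking. Nearly optimal schedules are proved to exist, but their period and dwell time are not estimated.

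## 1 Introduction

Consensus tracking asks a group of followers to reproduce the output of a leader that only some of them can hear. For heterogeneous or uncertain followers, a standard solution has two layers. A distributed observer carries the leader's state through the network, and a local regulator makes each follower track its own estimate ([1, 2]).

Switching topologies have mostly been treated as a disturbance to this scheme. Tang [3] used an observer that exchanges only outputs, and proved its convergence under switching among connected undirected graphs, even for unstable leaders. Related consensus results are given in [4, 5], and jointly connected networks are treated in [6]. The gains in [3, 6] are inversely proportional to a lower bound on the nonzero eigenvalues of the grounded Laplacians. Such dependence is expected when every switching signal must be tolerated.

Less is known when the switching is designed. Switching times are chosen for second-order consensus in [7], and commuting time-varying Laplacians that outperform static networks are constructed in [8]. For a single follower, the question is a constrained form of Brockett's stabilization problem ([9]; see [10] for second-order systems). It is classical that added vibrations or rotations can stabilize a linear system of negative trace ([11, 12]). A network whose links can only be weakened offers no such free term. For strings of double integrators, constant symmetric gains give a stability margin $O(N^{-2})$ ([13]), and a size-independent margin was obtained in [14] by giving up symmetry.

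Our motivation is to find the best rate that switching can give the observer of [3]. To our knowledge, this question has not been considered. For the leaders described in the abstract, the contributions are as follows.

- We determine the optimal exponent for every gain and every connected follower graph linked to the leader. For an explicit class of gains, the mean eigenvalue of the grounded Laplacian takes the place of the smallest one. The graph can remain connected and undirected at all times.
- We show that output coupling matters. On a path, no schedule improves the full-state observer of [2].
- For non-decaying leaders and a designed schedule, we solve the robust tracking problem of [3] with a gain that depends on the graph only through its mean degree. With unit nominal weights, one gain serves all such graphs.

Section 2 formulates the problem and Section 3 proves the results. Section 4 gives an explicit schedule, and Section 5 concludes.

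Notations: $\mathbf e_i$ is the $i$-th unit vector, $\mathbf 1$ is the vector of ones, $\rho$ is the spectral radius, and $\mathbb T$ is the unit circle. We regard $\mathbb C^r$ as a real space with inner product $\langle z,\zeta\rangle=\operatorname{Re}\sum_k\bar z_k\zeta_k$. A set is *invariant under* a matrix $X$ if $\mathrm e^{tX}$ maps it into itself for all $t\ge0$.

## 2 Problem Formulation

Consider $N$ followers with an uncertain parameter $w$, and a leader (node $0$):

$$\dot x_i=A_i(w)x_i+B_i(w)u_i,\qquad y_i=C_i(w)x_i+D_i(w)u_i,\tag{1}$$

$$\dot v=Sv,\qquad y_0=-Fv.\tag{2}$$

Here $x_i\in\mathbb R^{n_i}$, $v\in\mathbb R^m$, and the outputs are scalar. The matrices depend continuously on $w$, and $A_i,B_i,C_i,D_i$ denote their values at $w=0$. The observer of [3] is

$$\dot\eta_i=S\eta_i-L_0F\sum_{j=0}^Na_{ij}(t)(\eta_i-\eta_j),\qquad \eta_0=v.\tag{3}$$

The available links are fixed, and each link $e$ has a nominal weight $\bar a_e>0$. Put $b_e=\mathbf e_i-\mathbf e_j$ if $e$ joins followers $i$ and $j$, and $b_e=\mathbf e_i$ if it joins the leader to follower $i$. Weights $a=(a_e)$ give the grounded Laplacian $H(a)=\sum_ea_eb_eb_e^T$. The stacked error $\bar\eta=\eta-\mathbf 1\otimes v\in\mathbb R^n$, with $n=Nm$, satisfies

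$$\dot{\bar\eta}=\mathcal A(a(t))\bar\eta,\qquad \mathcal A(a)=I_N\otimes S-H(a)\otimes L_0F.\tag{4}$$

**Assumption 1.** The nominal graph of the followers is undirected and connected, and at least one follower is linked to the leader.

Thus the vectors $b_e$ span $\mathbb R^N$, and any two links are joined by a chain in which consecutive links $e,f$ satisfy $b_e^Tb_f\ne0$. Write

$$\bar H=H(\bar a),\qquad \underline\lambda=\lambda_{\min}(\bar H),\qquad d=\frac1N\operatorname{tr}\bar H.$$

The number $d$ is the mean weighted degree of the followers.

**Assumption 2.** The pair $(F,S)$ is observable, and $S=\alpha I+S_0$ with $\alpha\in\mathbb R$, where one of the following holds.

- (O) $m=2r$ and $S_0$ has eigenvalues $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_r$, with the $\omega_k>0$ linearly independent over $\mathbb Q$.
- (R) $m=2$ and $S_0^2=0$.

A *schedule* is a periodic, piecewise constant function $a(t)$ with finitely many pieces per period and values in a set $\mathcal U$. All results hold for both choices

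$$\mathcal U=\prod_e(0,\bar a_e]\qquad\text{and}\qquad\mathcal U=\prod_e\{0,\bar a_e\}.$$

The first gives switching among connected graphs with a positive dwell time, as in [3]. The second only turns links on and off. If $\Phi$ is the transition matrix of (4) over one period $T_p$, the *exponent* of the schedule is $T_p^{-1}\ln\rho(\Phi)$.

The problem is the following. *Given the leader, the gain $L_0$ and the nominal graph, find the infimum $\gamma^*$ of the exponent over all schedules.*

The answer depends on the function $Fe^{S_0t}L_0$. Write it as $\operatorname{Re}\sum_k\ell_k\mathrm e^{\mathrm i\omega_kt}$ in case (O), and as $\ell_1+\ell_2t$ in case (R). We call $L_0$ *effective* if

- in case (O): $FL_0>0$, every $\ell_k\neq0$, and either some $\ell_k$ is nonreal or all are positive;
- in case (R): $\ell_1>0$ and $\ell_2>0$.

By observability, we may use the following coordinates:

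$$\text{(O)}\qquad \mathbb R^m=\mathbb C^r,\quad S_0z=(\mathrm i\omega_kz_k)_k,\quad Fz=\operatorname{Re}\sum_kz_k,\quad L_0=(\ell_k)_k;$$

$$\text{(R)}\qquad S_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad F=[1,\ 0],\quad L_0=\begin{bmatrix}\ell_1\\ \ell_2\end{bmatrix}.$$

In both cases, an effective gain has $FL_0>0$ and $(S,L_0)$ controllable.

**Remark 1.** Case (O) contains every harmonic oscillator, including the leader simulated in [3]. For a single frequency, effectiveness just means $FL_0>0$.

The last assumption is needed only for robust tracking.

**Assumption 3.** $\alpha\ge0$, each $(A_i,B_i)$ is controllable, and for every eigenvalue $\lambda$ of $S$,

$$\operatorname{rank}\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}=n_i+1.$$

## 3 Main Results

We first show that weakening links can produce any rotation of the error space, up to a scalar factor. Rotations are then used to share the damping equally among all directions.

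Three published facts are needed. A *word* in a set $\mathcal X$ of matrices is a product $\mathrm e^{t_kX_k}\cdots\mathrm e^{t_1X_1}$ with $X_j\in\mathcal X$ and $t_j>0$. A vector $p\neq0$ is a *normal* to a closed set at $z$ if $z$ is a nearest point of the set to $z+p$.

- **(F1)** (Bony–Brezis; see [15, Ch. 4].) A closed set is invariant under $X$ if and only if $\langle p,Xz\rangle\le0$ whenever $p$ is a normal at $z$.
- **(F2)** ([16, 17].) Let $\mathcal X$ generate the Lie algebra of a connected closed matrix group $\mathsf G$. Then some word, as a function of its times, is a submersion into $\mathsf G$ at some point. Hence the semigroup of words has interior points, and it equals $\mathsf G$ if it is dense.
- **(F3)** (San Martin and Tonelli [18].) A subsemigroup of $SL(n,\mathbb R)$, $n\ge2$, that has interior points and acts transitively on the lines of $\mathbb R^n$ equals $SL(n,\mathbb R)$.

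**Lemma 1.** *Under Assumption 1, let $(F,S)$ be observable, $(S,L_0)$ controllable and $FL_0\ne0$. Then $I_N\otimes S$ and the matrices $b_eb_e^T\otimes L_0F$ generate the Lie algebra $\mathfrak{gl}(n,\mathbb R)$. In particular, the matrices $b_eb_e^T$ generate $\mathfrak{gl}(N,\mathbb R)$.*

**Proof**: Let $\mathfrak g$ be the generated algebra, and let $V\ne0$ be a subspace that it preserves. By observability and because the $b_e$ span, $(b_e^T\otimes F)x\neq0$ for some $x\in V$ and some $e$. Hence $b_e\otimes L_0\in V$, and controllability gives $b_e\otimes\mathbb R^m\subset V$. This inclusion passes to every $f$ with $b_f^Tb_e\ne0$, and so to all links. Thus $V=\mathbb R^n$, that is, $\mathfrak g$ is irreducible.

The algebra contains a rank-one matrix of nonzero trace, so in a suitable basis it contains $E=\mathbf e_1\mathbf e_1^T$. Write its elements as

$$X=\begin{bmatrix}c&h^T\\z&Y\end{bmatrix},\qquad c\in\mathbb R.$$

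The block diagonal part, the $h$-part and the $z$-part belong to the eigenvalues $0,1,-1$ of $X\mapsto[E,X]$. Each of them therefore lies in $\mathfrak g$.

Let $Z$ be the space of all columns $z$ that occur. The bracket of a block diagonal part with a $z$-part has column $Yz-cz$. Hence $YZ\subset Z$, and $\mathfrak g$ preserves $\mathbb R\oplus Z$. Irreducibility gives $Z=\mathbb R^{n-1}$. By transposition, every row $h^T$ occurs too. These parts, their brackets and $E$ span $\mathfrak{gl}(n,\mathbb R)$.

The last claim is the case $m=1$, $S=0$. ∎

The next lemma describes what one link can do in case (O). Put $\Lambda=\operatorname{diag}\{\ell_1,\dots,\ell_r\}$ and

$$R_\theta z=\langle\theta,z\rangle\Lambda\theta\quad(\theta\in\mathbb T^r),\qquad \|z\|_*^2=\sum_k|z_k|^2/|\ell_k|.$$

Then $\mathrm e^{S_0t}L_0F\mathrm e^{-S_0t}=R_\theta$ with $\theta_k=\mathrm e^{\mathrm i\omega_kt}$. By Kronecker's theorem, these points $\theta$ are dense in $\mathbb T^r$.

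**Lemma 2.** *In case (O), let $L_0$ be effective. If a closed set $\mathcal Z\subset\mathbb C^r$ is invariant under $-R_\theta$ for all $\theta\in\mathbb T^r$, then it is invariant under every real-linear map $\Omega$ that is skew-symmetric for $\|\cdot\|_*$.*

**Proof**: Let $p$ be a normal at $z\neq0$, and put $\zeta=\bar\Lambda p\ne0$. By (F1),

$$\langle\zeta,\theta\rangle\langle z,\theta\rangle\ge0\qquad\text{for all }\theta\in\mathbb T^r.\tag{5}$$

We claim that

$$\bar\Lambda p=\kappa z\quad\text{for some }\kappa>0.\tag{6}$$

Multiplying $z_k$, $\zeta_k$ and $\theta_k$ by a common unit number preserves (5), so we may assume that $z$ is real. Take $\theta_k=c_k+\mathrm is_k\sqrt{1-c_k^2}$ with $c\in(-1,1)^r$ and $s_k=\pm1$. The factor $\langle z,\theta\rangle=z^Tc$ changes sign across the hyperplane $z^Tc=0$. The other factor must vanish there:

$$(\operatorname{Re}\zeta)^Tc+\sum_ks_k\sqrt{1-c_k^2}\,\operatorname{Im}\zeta_k=0 .$$

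Varying the signs gives $\operatorname{Im}\zeta=0$. Varying $c$ then gives $\zeta=\kappa z$, and (5) gives $\kappa>0$.

Now let $M$ be any real-linear map with $\langle z,Mz\rangle\ge0$ for all $z$. By (6), $\langle p,-\Lambda Mz\rangle=-\kappa\langle z,Mz\rangle\le0$, and at $z=0$ the left side vanishes. So (F1) shows that

$$\mathcal Z\text{ is invariant under }-\Lambda M.\tag{7}$$

If all $\ell_k>0$, the choice $M=-\Lambda^{-1}\Omega$ proves the lemma.

Otherwise, say $\ell_1$ is nonreal. Take $Mz=(sz_1,0,\dots,0)$ with $\operatorname{Re}s\ge0$. By (7), multiplying the first coordinate by $\mathrm e^{-\ell_1s}$ maps $\mathcal Z$ into itself. Every nonzero complex number has this form, since $s$ may be shifted by integer multiples of $2\pi\mathrm i/\ell_1$, whose real part is nonzero.

By (F1), every normal therefore satisfies $\bar p_1z_1=0$. Together with (6), this gives $z_1=0$. Hence $\mathcal Z$ has no normal at any point of the open set $O=\{z:z_1\ne0\}$. It follows that $\mathcal Z\cap O$ is open: a point outside $\mathcal Z$ and close enough to a given point of $\mathcal Z\cap O$ would have a nearest point in $O$.

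Since $O$ is connected and dense, either $\mathcal Z=\mathbb C^r$ or $\mathcal Z\cap O=\emptyset$. In the second case $\mathcal Z\subset\{0\}$, because the flow of $-R_\theta$ changes $z_1$ whenever $\langle\theta,z\rangle\ne0$. The conclusion holds in both cases. ∎

**Remark 2.** For $\Lambda=I$ and $r=1$, Lemma 2 expresses a known effect: slowly turning projections rotate a vector with almost no loss ([19]). Here the leader's own oscillation turns the direction that a link measures.

**Lemma 3.** *Under Assumptions 1 and 2, let $L_0$ be effective. Let $\mathcal C\subset\mathbb R^n$ be a nonempty closed union of lines through the origin, invariant under $\mathcal A(a)$ for all $a\in\mathcal U$. Then $\mathcal C=\mathbb R^n$.*

**Proof**: Let $\mathcal K$ be the set of matrices under which $\mathcal C$ is invariant. By (F1) it is a closed convex cone, and it contains $\pm I$. Hence

$$I_N\otimes S_0-H(a)\otimes L_0F\in\mathcal K\qquad\text{whenever }0\le a_e\le\bar a_e\text{ for all }e.\tag{8}$$

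The closed group $\mathsf G=\{g\in GL(n,\mathbb R):g\mathcal C=\mathcal C\}$ has Lie algebra $\mathcal K\cap(-\mathcal K)$, and conjugation by $\mathsf G$ preserves $\mathcal K$. We shall also use recurrence: if $\mathrm e^{tX}$ is bounded on $\mathbb R$, each $\mathrm e^{-tX}$ is a limit of matrices $\mathrm e^{t_jX}$ with $t_j>0$.

*Case (O).* By (8) with $a=0$ and recurrence, $\pm I_N\otimes S_0\in\mathcal K$. Using one link in (8), we obtain $-uu^T\otimes L_0F\in\mathcal K$ for $u=b_e/\|b_e\|$. Conjugation and closedness give $-uu^T\otimes R_\theta\in\mathcal K$ for all $\theta\in\mathbb T^r$.

Write $x=x^\perp+u\otimes z$ with $(u^T\otimes I)x^\perp=0$. The flows of the last matrices fix $x^\perp$ and act on $z$ by $\mathrm e^{-tR_\theta}$. Apply Lemma 2 to each slice $\{z:x^\perp+u\otimes z\in\mathcal C\}$. It gives $\pm b_eb_e^T\otimes\Omega\in\mathcal K$ for every $\Omega$ that is skew-symmetric for $\|\cdot\|_*$.

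Choose a real basis $\epsilon_1,\dots,\epsilon_m$ that is orthonormal for $\|\cdot\|_*$, and write $x=\sum_jx^j\otimes\epsilon_j$. Let $\Omega$ generate the rotations of the $(\epsilon_1,\epsilon_j)$-plane. Then $b_eb_e^T\otimes\Omega$ acts on $x^1+\mathrm ix^j\in\mathbb C^N$ as $\mathrm ib_eb_e^T$, and as zero on the other components.

The real Lie algebra generated by the $\mathrm ib_eb_e^T$ lies in $\mathfrak u(N)$. By Lemma 1 its complex span is $\mathfrak{gl}(N,\mathbb C)$, so it equals $\mathfrak u(N)$. Thus $\mathsf G$ contains every unitary transformation of $x^1+\mathrm ix^j$. Applying these for $j=2,\dots,m$ in turn moves any $x$ to a multiple of $\mathbf e_1\otimes\epsilon_1$. So $\mathsf G$ is transitive on lines, and $\mathcal C=\mathbb R^n$.

*Case (R).* Collect the first coordinates of the followers in $y$ and the second in $z$. The flows in (8) are

$$\dot y=z-\ell_1Hy,\qquad\dot z=-\ell_2Hy.\tag{9}$$

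Use the weights $\varepsilon^2a$, where $0<a_e\le\bar a_e$ and $0<\varepsilon\le1$. In the state $(y,z/\varepsilon)$ and the time $\varepsilon t$, the system matrix is

$$X_\varepsilon(a)=\begin{bmatrix}-\varepsilon\ell_1H(a)&I\\-\ell_2H(a)&0\end{bmatrix}.$$

Consider first $\varepsilon=0$. The span of the $X_0(a)$ contains

$$J_+=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad J_e=\begin{bmatrix}0&0\\b_eb_e^T&0\end{bmatrix}.$$

Since $[J_+,J_e]=\operatorname{diag}\{b_eb_e^T,-b_eb_e^T\}$, Lemma 1 shows that the generated algebra contains every $\operatorname{diag}\{Y,-Y^T\}$. Brackets of these with $J_+$ and with $\sum_e\bar a_eJ_e$ give all symmetric off-diagonal blocks. The algebra is therefore $\mathfrak{sp}(2N,\mathbb R)$.

Each $X_0(a)$ has a bounded flow, because $\ell_2H(a)$ is positive definite. By recurrence, the words in the $X_0(a)$ are dense in $Sp(2N,\mathbb R)$. By (F2) they fill this group, which is transitive on nonzero vectors.

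We now use the stability of controllability under perturbation, an idea from [20]. Let $\psi(t)$ be a word in the $X_0(a)$ that is a submersion at the times $t^*$. For unit vectors $x,x'$, choose a word $g$ with $g\psi(t^*)x=x'$. The map $t\mapsto g\psi(t)x\in\mathbb R^{2N}$ is a submersion at $t^*$.

By the implicit function theorem, the same word with $X_\varepsilon$ in place of $X_0$, and with slightly changed times, maps $\tilde x$ to $\tilde x'$ whenever $(\tilde x,\tilde x',\varepsilon)$ is near $(x,x',0)$. By compactness, one $\varepsilon>0$ works for all pairs of unit vectors. Hence $\mathcal C=\mathbb R^n$. ∎

Let $\hat{\mathcal A}(a)=\mathcal A(a)-\frac1n(\operatorname{tr}\mathcal A(a))I$, and note that

$$\frac1n\operatorname{tr}\mathcal A(a)=\alpha-\frac{\operatorname{tr}H(a)}{N}\,\frac{FL_0}{m}.\tag{10}$$

**Lemma 4.** *Under Assumptions 1 and 2, let $L_0$ be effective. There are a finite set $\mathcal U_0\subset\mathcal U$ and numbers $\tau_0,T_0>0$ with the following property. Every matrix in $SO(n)$ is a word in $\{\hat{\mathcal A}(a):a\in\mathcal U_0\}$ whose times are at least $\tau_0$ and sum to at most $T_0$.*

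**Proof**: Let $\Gamma$ be the semigroup of words in the $\hat{\mathcal A}(a)$, $a\in\mathcal U$. The span of these matrices and $I$ contains the generators in Lemma 1. So the $\hat{\mathcal A}(a)$ generate $\mathfrak{sl}(n,\mathbb R)$. By (F2), $\Gamma$ contains a nonempty open subset $O$ of $SL(n,\mathbb R)$ that comes from one word, with times in a compact subset of $(0,\infty)$.

Let $x,x'\ne0$. Lemma 3, applied to the closure of $\mathbb R\Gamma x$, shows that $\mathbb R\Gamma x$ is dense. It therefore meets the open set $O^{-1}x'$, so $x'\in\mathbb R\Gamma x$. By (F3), $\Gamma=SL(n,\mathbb R)$. Finitely many translates $gO$ with $g\in\Gamma$ now cover the compact set $SO(n)$. Fixing one word for each such $g$ proves the claim. ∎

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\gamma^*=\begin{cases}\alpha-d\,\dfrac{FL_0}{m}&\text{if }L_0\text{ is effective},\\[2mm] \alpha&\text{otherwise.}\end{cases}$$

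*In the effective case, let $T_0$ be as in Lemma 4. For every $T>0$ there is a schedule that, in each period, holds the nominal weights for time $T$ and then switches for time at most $T_0$. Its exponent is at most*

$$\alpha-\frac{T}{T+T_0}\,d\,\frac{FL_0}{m}.\tag{11}$$

**Proof**: Since $\rho(\Phi)^n\ge\det\Phi$, Liouville's formula shows that every exponent is at least the time average of (10). Hence

$$\gamma^*\ge\alpha-d\max\{FL_0,0\}/m.\tag{12}$$

Let $L_0$ be effective. Take a singular value decomposition $\mathrm e^{T\hat{\mathcal A}(\bar a)}=U\Sigma V^T$, so that $\det\Sigma=1$. Let $C$ be the permutation matrix of an $n$-cycle. Change the sign of one entry of $C$, if necessary, so that $Q=VCU^T$ lies in $SO(n)$.

After holding $\bar a$ for time $T$, apply the word for $Q$ given by Lemma 4. The transition matrix over this period is a positive multiple of

$$Q\,\mathrm e^{T\hat{\mathcal A}(\bar a)}=V(C\Sigma)V^T.$$

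Since $(C\Sigma)^n=\pm(\det\Sigma)I$, all eigenvalues of $\Phi$ have the same modulus. The exponent therefore equals the time average of (10), which is at most (11). Letting $T\to\infty$ gives equality in (12).

Now let $L_0$ be ineffective. Constant weights that are zero or tend to zero give $\gamma^*\le\alpha$. For the reverse inequality, multiply the error by $\mathrm e^{-\alpha t}$, so that $\alpha=0$. By (12) we may assume $FL_0>0$. It suffices to find, for each schedule, a solution that does not tend to zero.

If some $\ell_k=0$, the corresponding coordinates keep a constant modulus. Two cases remain.

- In case (O), all $\ell_k$ are real and nonzero, and one is negative. Let $z_{ik}$ be the $k$-th coordinate of $\bar\eta_i$, let $y=(I_N\otimes F)\bar\eta$, and put $\mathcal V=\sum_{i,k}|z_{ik}|^2/\ell_k$. Then $\dot{\mathcal V}=-2y^THy\le0$.
- In case (R), $\ell_1>0>\ell_2$. Put $\mathcal V=\|y\|^2-\|y-(\ell_1/\ell_2)z\|^2$. By (9), $\dot{\mathcal V}=2(\ell_1/\ell_2)\|z\|^2-2\ell_1y^THy\le0$.

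In both cases $\mathcal V$ takes negative values, and a solution that starts with $\mathcal V<0$ cannot tend to zero. ∎

**Remark 3.** Lowering a growth rate by exchanging strongly and weakly contracted directions is a known device; see [21] and, for added rotations, [12]. The new step is Lemma 4, which obtains the rotations from bounded, nonnegative, symmetric weights on a prescribed graph.

The next theorem shows that this rate is in general out of reach for fixed weights, and also for the full-state observer.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $FL_0>0$, every constant schedule has exponent at least $\alpha-\underline\lambda FL_0/m$.*

*(b) Let the nominal graph be the path $0,1,\dots,N$, and replace $L_0F$ in (3) by $\mu I_m$ with $\mu>0$. Then every schedule has exponent at least $\alpha-\mu\underline\lambda$, which is the exponent of the nominal weights.*

**Proof**: (a) Since $H(a)\le\bar H$, the matrix $H(a)$ has an eigenvalue $\lambda\le\underline\lambda$. The eigenvalues of $S-\lambda L_0F$ are eigenvalues of $\mathcal A(a)$, and their mean is $\alpha-\lambda FL_0/m$.

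(b) Number the links so that $b_1=\mathbf e_1$ and $b_e=\mathbf e_e-\mathbf e_{e-1}$ for $e\ge2$. Let $\dot x=-\mu H(a(t))x$ with $x(0)=\mathbf 1$. The differences $g_e=b_e^Tx$ start nonnegative and satisfy

$$\dot g_e=-\mu\sum_f(b_e^Tb_f)\,a_fg_f.$$

As $b_e^Tb_f\le0$ for $e\ne f$, they stay nonnegative.

Let $\phi$ be a positive eigenvector of $\bar H$ for $\underline\lambda$. Summing rows $e,\dots,N$ of $\bar H\phi=\underline\lambda\phi$ gives $b_e^T\phi>0$. Hence

$$\phi^T\dot x=-\mu\sum_ea_e(b_e^T\phi)g_e\ \ge\ -\mu\phi^T\bar Hx=-\mu\underline\lambda\,\phi^Tx.$$

The claim follows because $x(t)\otimes\mathrm e^{St}v_0$ solves the error equation for every $v_0$. ∎

**Remark 4.** On the unit-weight path, $\underline\lambda=4\sin^2\frac{\pi}{4N+2}$, while $d=2-1/N$. Equation (4) also describes double integrators under the control

$$u_i=-\sum_ja_{ij}(t)\,[k_1(x_i-x_j)+k_2(\dot x_i-\dot x_j)],\qquad k_1,k_2>0.$$

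This is case (R) with $\ell_1=k_2$ and $\ell_2=k_1$. The supremum of the decay rates on the path is therefore $k_2(1-\frac1{2N})$. Time variation can thus replace the asymmetry used in [14] to obtain a size-independent asymptotic rate.

We now return to the followers (1). As in [3], combine the observer (3) with

$$u_i=K_{1i}x_i+K_{2i}\xi_i,\qquad\dot\xi_i=G_1\xi_i+G_2(y_i+F\eta_i),\tag{13}$$

where $(G_1,G_2)$ is controllable and $G_1$ has the characteristic polynomial of $S$.

**Theorem 3.** *Under Assumptions 1–3, let $P>0$ satisfy $PS+S^TP-2F^TF<0$, and take $L_0=\mu P^{-1}F^T$ with $\mu\ge1/d$. Then $L_0$ is effective and $\gamma^*<0$. For every $\lambda_0\in(0,-\gamma^*)$, there are a schedule, gains $K_{1i},K_{2i}$ and a neighborhood $W$ of $w=0$ such that*

$$y_i(t)-y_0(t)=O(\mathrm e^{-\lambda_0t}),\qquad i=1,\dots,N,$$

*for all $w\in W$ and all initial conditions.*

**Proof**: The inequality for $P$ shows that $S-\mu^{-1}L_0F$ is Hurwitz. So a single follower with constant weight $1/\mu$ has an exponent below $0\le\alpha$. By Theorem 1, $L_0$ is effective. The trace of the same matrix gives $m\alpha<FL_0/\mu\le dFL_0$, so $\gamma^*<0$. Choose a schedule with exponent below $-\lambda_0$.

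By Assumption 3, each nominal follower in series with $(G_1,G_2)$ is controllable. Choose $K_{1i},K_{2i}$ so that all eigenvalues of the closed-loop matrix $A_{ci}(w)$ have real part below $-\lambda_0$ at $w=0$. This persists on a neighborhood $W$.

With $x_{ci}=(x_i^T,\xi_i^T)^T$ and $E_i=[0,\ (G_2F)^T]^T$, the closed loop reads

$$\dot x_{ci}=A_{ci}(w)x_{ci}+E_i\eta_i,\qquad y_i=C_{ci}(w)x_{ci}.$$

The equation $X_iS=A_{ci}(w)X_i+E_i$ has a unique solution. By the internal model lemma ([22, Lemma 1.27]), this solution satisfies $C_{ci}(w)X_i+F=0$. Hence $\bar x_i=x_{ci}-X_iv$ obeys

$$\dot{\bar x}_i=A_{ci}(w)\bar x_i+E_i\bar\eta_i,\qquad y_i-y_0=C_{ci}(w)\bar x_i.$$

Variation of constants completes the proof. ∎

**Remark 5.** The design in [3] takes $\mu$ at least the reciprocal of the smallest grounded Laplacian eigenvalue, which is of order $N^2$ on the unit-weight path. It then tolerates every admissible switching signal. Theorem 3 requires a designed signal, but for unit nominal weights $d\ge1$, so $\mu=1$ serves every graph satisfying Assumption 1. If $\alpha>0$, Theorem 2(a) shows that with this gain the observer is unstable for all constant weights on a sufficiently long path.

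**Remark 6.** These rates are asymptotic. The schedule is computed centrally, and the constants $T_0$ and $\tau_0$ depend on the leader, the gain and the graph. In particular, the dwell time is positive but is not prescribed in advance. No bound on the transient that is uniform in $N$ is claimed.

## 4 An Example

We give a two-graph schedule whose exponent can be computed in closed form. Take

$$S=\alpha I+\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad F=[1,\ 0],\qquad L_0=\begin{bmatrix}1/N\\(3+N^{-2})/2\end{bmatrix}.$$

Use the path $0,1,\dots,N$, with weight $2$ on the leader's link and weight $1$ on the others. Then $d=2$, and the eigenvalues of $\bar H$ are

$$2-2\cos\frac{(2j-1)\pi}{2N},\qquad j=1,\dots,N.$$

Turn on only the odd links for time $\pi$, then only the even links for time $\pi$, and repeat. The two grounded Laplacians are $2\Pi_1$ and $2\Pi_2$, where $\Pi_1,\Pi_2$ are orthogonal projections. The matrix $S_0-2L_0F$ has eigenvalues $-1/N\pm2\mathrm i$, so with $c=\mathrm e^{-\pi/N}$,

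$$\mathrm e^{\pi(S_0-2L_0F)}=cI,\qquad\mathrm e^{\pi S_0}=-I.$$

It follows that

$$\Phi=\mathrm e^{2\pi\alpha}\,\Psi\otimes I_2,\qquad\Psi=\big(I-(1+c)\Pi_2\big)\big(I-(1+c)\Pi_1\big).$$

The matrix $\Psi$ is one step of successive over-relaxation, and the following calculation is essentially Young's [23]. The two projections split $\mathbb R^N$ into common invariant lines and planes.

- On a line, $\bar H=2\Pi_1+2\Pi_2$ cannot equal $0$ or $4$. So exactly one projection is nonzero there, and $\Psi=-c$.
- On a plane where the two ranges meet at angle $\vartheta$, $\bar H$ has eigenvalues $2\pm2\cos\vartheta$, so $\vartheta\ge\frac\pi{2N}$. There $\Psi$ has determinant $c^2$ and trace $(1+c)^2\cos^2\vartheta-2c$.

This trace lies in $[-2c,2c]$, because

$$\sin\vartheta\ge\sin\frac{\pi}{2N}\ge\tanh\frac\pi{2N}=\frac{1-c}{1+c}.$$

Hence all eigenvalues of $\Psi$ have modulus $c$, and the exponent is $\alpha-\frac1{2N}$. For $N=10$ and $\alpha=0.02$, the values are as follows.

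| Weights | Exponent |
|---|---|
| Any constant weights (Theorem 2) | greater than $0.018$ |
| Alternating odd and even links | $-0.03$ |
| Infimum over all schedules (Theorem 1) | $-0.08$ |

The observer is unstable for every admissible constant choice of weights, yet it converges when each link is off half of the time. By continuity, it still converges if the idle links keep a small positive weight, so that both graphs are connected.

## 5 Conclusions

The best asymptotic rate of the output-based distributed observer under designed periodic switching was determined for scalar ramps and nonresonant sums of sinusoids, with a common exponential factor allowed. For effective gains and connected follower graphs, it depends on the network only through the mean degree. Combined with an internal model, this gives robust consensus tracking with a gain that, for unit nominal weights, does not grow with the network. Resonant frequencies, constant offsets added to sinusoids, several outputs, and bounds on the period of a nearly optimal schedule remain open.

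## References

[1] Y. Hong, J. Hu and L. Gao, Tracking control for multi-agent consensus with an active leader and variable topology, *Automatica* 42, 2006.

[2] Y. Su and J. Huang, Cooperative output regulation of linear multi-agent systems, *IEEE Trans. Automat. Control* 57, 2012.

[3] Y. Tang, Robust consensus tracking of heterogeneous multi-agent systems under switching topologies, arXiv:1508.03124, 2015.

[4] W. Ni and D. Cheng, Leader-following consensus of multi-agent systems under fixed and switching topologies, *Systems Control Lett.* 59, 2010.

[5] M. E. Valcher and I. Zorzan, On the consensus of homogeneous multi-agent systems with arbitrarily switching topology, *Automatica* 84, 2017.

[6] Y. Chen, T. Liu and J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975, 2026.

[7] Y. Mao, E. Akyol and Z. Zhang, Strategic topology switching for security, Part I: Consensus and switching times, arXiv:1711.11183.

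[8] Y. Zhang and S. H. Strogatz, Designing temporal networks that synchronize under resource constraints, *Nature Commun.* 12, 2021.

[9] R. Brockett, A stabilization problem, in *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.

[10] G. A. Leonov, The Brockett stabilization problem, *Autom. Remote Control* 62, 2001.

[11] S. M. Meerkov, Principle of vibrational control: theory and applications, *IEEE Trans. Automat. Control* 25, 1980.

[12] H. Crauel, T. Damm and A. Ilchmann, Stabilization of linear systems by rotation, *J. Differential Equations* 234, 2007.

[13] P. Barooah, P. G. Mehta and J. P. Hespanha, Mistuning-based control design to improve closed-loop stability margin of vehicular platoons, *IEEE Trans. Automat. Control* 54, 2009.

[14] H. Hao and P. Barooah, On achieving size-independent stability margin of vehicular lattice formations with distributed control, *IEEE Trans. Automat. Control* 57, 2012.

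[15] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[16] V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, *J. Differential Equations* 12, 1972.

[17] A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* 12, 1974.

[18] L. A. B. San Martin and P. A. Tonelli, Semigroup actions on homogeneous spaces, *Semigroup Forum* 50, 1995.

[19] Y. Aharonov and M. Vardi, Meaning of an individual "Feynman path", *Phys. Rev. D* 21, 1980.

[20] H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, *J. Differential Equations* 20, 1976.

[21] J. Bochi and I. D. Morris, Continuity properties of the lower spectral radius, *Proc. London Math. Soc.* 110, 2015.

[22] J. Huang, *Nonlinear Output Regulation: Theory and Applications*, SIAM, 2004.

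[23] D. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.* 76, 1954.
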